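# Weighted ROC Curve without Convexification: Optimal Sample Complexity for WAUC Cost-Sensitive Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the bilevel problem behind weighted AUC (WAUC) cost-sensitive learning. The inner level picks the best decision threshold for a random cost, and the outer level evaluates the WAUC loss at that threshold. Shao et al. proved an $O(\epsilon^{-4})$ rate after replacing the nonconvex inner problem by a strongly convex surrogate. We remove the surrogate. For smooth scores and a Lipschitz cost density, we find a nearly $\epsilon$-stationary point of the objective defined by globally optimal thresholds. This takes $\tilde O(\epsilon^{-4})$ examples and $\tilde O(\epsilon^{-3})$ sampled costs, with no convexity assumption and no dependence on the dimension. We also prove that $\Omega(\epsilon^{-4})$ examples are necessary. The algorithm uses quasi-polynomial computation. A second, polynomial-time algorithm reaches a relaxed form of stationarity with $\tilde O(\epsilon^{-3})$ samples. If the inner problem is quasi-convex, it reaches gradient norm $\epsilon$, with no dependence on a condition number.

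## 1 Introduction

The ROC curve records the true positive rate (TPR) and false positive rate (FPR) of a scoring function as its threshold moves. The area under it (AUC) suits imbalanced data, but ignores which thresholds will be used. In cost-sensitive learning, the misclassification costs determine those thresholds. Shao et al. [1] connect the two views by sampling costs and weighting the ROC curve by the resulting optimal thresholds. Their main convergence theorem [1, Thm. 6.3] gives the rate $O(\epsilon^{-4})$ for a $\mu$-strongly convex replacement of the threshold problem.

A guarantee for this setting should have two attributes:

**Attr.1**: It concerns the thresholds that minimize the cost, **without convexity**.

**Attr.2**: It does not deteriorate when the cost function is flat, so it holds **without a factor $1/\mu$**.

Table 1: Comparison with existing guarantees. $\tilde O$ and $\tilde\Theta$ hide logarithms.

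| Result | Inner problem | Criterion | Examples | Attr.1 | Attr.2 |
|---|---|---|---|---|---|
| [1, Thm. 6.3] | strongly convex surrogate | gradient norm | $O(\epsilon^{-4})$ | ✗ | ✗ |
| [3, 4] | strongly convex | gradient norm | $\tilde O(\epsilon^{-3})$ | ✗ | ✗ |
| Thms. 6.1, 6.2 | nonconvex | near stationarity | $\tilde\Theta(\epsilon^{-4})$ | ✓ | ✓ |
| Thm. 6.4(a) | nonconvex | hull stationarity | $\tilde O(\epsilon^{-3})$ | ✓ | ✓ |
| Thm. 6.4(b) | quasi-convex | gradient norm | $\tilde O(\epsilon^{-3})$ | partly | ✓ |

To our knowledge, existing theory does not provide both attributes. **(1)** The fastest bilevel rates need strong convexity [3, 4]. **(2)** Results for nonconvex inner problems assume an error bound, accept local inner solutions, or call a global inner solver [13–16]. **(3)** Nonsmooth compositional methods reach $O(\epsilon^{-5})$ for weakly convex objectives [5, 6], and the WAUC objective need not be weakly convex. This leaves the following question:

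> *How many samples does WAUC learning need when the threshold problem is left nonconvex?*

The answer rests on one observation: **the optimal threshold for a single cost can jump, but its distribution over random costs moves in a Lipschitz way.** The contributions are:

- We eliminate the inner problem exactly and show that the resulting objective is Lipschitz.
- We give an algorithm with dimension-free sample complexity $\tilde O(\epsilon^{-4})$, and a matching lower bound.
- We give a polynomial-time algorithm with complexity $\tilde O(\epsilon^{-3})$. Under quasi-convexity, it meets the gradient criterion of [1] at a better rate and without $\mu$.

## 2 Observation and Motivation

We first explain why the surrogate has to be removed. Let $s_i^+,s_j^-\in[0,1]$ be the scores, $c\in[0,1]$ the cost, $\pi$ the positive class ratio, and $\psi(z)=\log(1+e^{\kappa z})/\kappa$. The surrogate of [1, Thm. 5.3] minimizes, over $\tau,P_i,N_j\ge0$,

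$$\begin{aligned}\widehat{\mathcal L}_{eq}={}&M\psi(\tau-1)+\frac1{n_+}\sum_i\big[c\pi(1-P_i)+E(s_i^+,P_i)\big]\\&+\frac1{n_-}\sum_j\big[(1-c)(1-\pi)N_j+E(s_j^-,N_j)\big],\end{aligned}$$

where $E(s,P)=M'\big(\psi(s-\tau)-P(s-\tau)\big)+M\psi(P-1)$. Strong convexity is derived there for large parameters satisfying

$$M'^2<M^2\,\frac{6\kappa^2e^{3\kappa}}{(e^\kappa+1)^6}.\tag{1}$$

**Proposition 2.1.** *If $\kappa\ge8$, $M,M'\ge1$ and (1) holds, then the unique minimizer of $\widehat{\mathcal L}_{eq}$ has $\tau=0$, for all scores and all costs.*

In the regime covered by the theory of [1], the surrogate threshold therefore ignores the cost. This does not bear on the experiments of [1], whose parameters do not satisfy (1).

## 3 Preliminaries

**Notations.** An *example* $\xi=(x^+,x^-)$ is a pair of independent draws from the positive and negative distributions, which may be empirical. The ratio $\pi\in(0,1)$ is known. The score $s(w,x)\in[0,1]$ has parameter $w\in\mathbb R^d$. Costs are sampled from an unknown distribution $\mathcal D_c$ on $[0,1]$ with distribution function $Q$.

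**ROC curve & WAUC.** As in [1], let $\sigma(z)=1/(1+e^{-\beta z})$ and $K_m(z)=K(z/m)/m$, where $K$ is the Gaussian or logistic kernel. For $t\in[0,1]$, set

$$u_\xi(w)(t)=\big(\sigma(s(w,x^+)-t),\ \sigma(s(w,x^-)-t),\ K_m(s(w,x^-)-t)\big).$$

The components $(u_1,u_2,u_3)$ of $u(w)=\mathbb E\,u_\xi(w)$ are the smoothed TPR, FPR and negative score density. We regard such *curves* as elements of the Sobolev space $\mathcal H=H^2([0,1])^3$, a Hilbert space whose norm controls the $C^1$ norm. The derivatives in $w$ are $J_\xi(w)$ and $J(w)$. A subscript $S$ denotes an average over a batch $S$. The WAUC point loss of [1, Def. 5.1] is $h_u=1-u_1u_3$.

**Cost function.** The misclassification cost of a threshold $\tau$ is

$$\mathcal L_{COST}(u,\tau,c)=c\pi(1-u_1(\tau))+(1-c)(1-\pi)u_2(\tau).$$

**Assumption 3.1. (Smooth scores)** For every $x$, the gradient $\nabla_ws(\cdot,x)$ is bounded by $G$ and is $L$-Lipschitz.

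**Assumption 3.2. (Cost density)** On $(0,1)$, $\mathcal D_c$ has an $L_q$-Lipschitz density $q$. Atoms at $0$ and $1$ are allowed.

Both assumptions hold throughout. The second covers the clipped normal and beta costs used in [1]. Constants, including those in $O(\cdot)$, depend only on $(G,L,L_q,\pi,\beta,m)$. They can be exponential in the fixed smoothing parameter $\beta$.

## 4 Problem Formulation

We study problem $(OP0)$ of [1], with the smoothed rates used at both levels:

$$\begin{aligned}(OP0)\quad&\text{(outer.)}\quad\min_w F(w):=\mathbb E_{c\sim\mathcal D_c}\big[h_{u(w)}(\tau^*(w,c))\big]\\&\text{(inner.)}\quad\tau^*(w,c)\in\arg\min_{\tau\in[0,1]}\mathcal L_{COST}(u(w),\tau,c).\end{aligned}$$

Here $\tau^*$ is any measurable choice of global minimizer. We will see that $F$ is Lipschitz but can have both convex and concave kinks. We therefore use the following criterion.

**Definition 4.1.** A point $w$ is *$(\delta,\epsilon)$-locally optimal* if $F(w')\ge F(w)-\epsilon\delta$ whenever $\|w'-w\|\le\delta$.

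This implies the usual *near stationarity* for the Clarke subdifferential:

$$\text{some }\tilde w\text{ satisfies }\|\tilde w-w\|\le\delta\text{ and }\operatorname{dist}(0,\partial F(\tilde w))\le2\epsilon.\tag{2}$$

Indeed, a minimizer $\tilde w$ of $F+2\epsilon\|\cdot-w\|$ over the ball has $2\epsilon\|\tilde w-w\|\le\epsilon\delta$. It is therefore interior, and Fermat's rule gives (2). If $\nabla F$ is $L_F$-Lipschitz, Def. 4.1 also gives $\|\nabla F(w)\|\le\epsilon+L_F\delta/2$.

Three challenges arise:

**(1)** $\tau^*$ is discontinuous. Suppose $\pi=c=1/2$, all negatives score $z$, and all positives score $z+\Delta$. Then $\tau^*=z+\Delta/2$ for $\Delta>0$, while $\tau^*\in\{0,1\}$ for $\Delta<0$.

**(2)** Substituting the empirical cost distribution carries these jumps into the objective.

**(3)** Detecting a decrease of $\epsilon\delta$ takes about $(\epsilon\delta)^{-2}$ examples, and there can be $(\epsilon\delta)^{-1}$ descent steps.

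Secs. 5.1, 5.2 and 5.3 treat them in turn.

## 5 Methodology

### 5.1 The Distribution of the Optimal Threshold

Put $A_u=-\pi u_1'$ and $B_u=-(1-\pi)u_2'$. For $u=u(w)$, both are at least $\lambda=\min(\pi,1-\pi)\sigma'(1)>0$. Let $L_u$ be the constant in (5) below, which bounds $\|u(w)\|$. The closed convex set

$$\mathcal C=\{u\in\mathcal H:\|u\|\le L_u+1,\ A_u\ge\lambda/2,\ B_u\ge\lambda/2\}$$

contains a ball of constant radius around every $u(w)$. For $u\in\mathcal C$ and $t\in[0,1)$, define

$$R_u(a,b)=\frac{\int_a^bB_u}{\int_a^b(A_u+B_u)},\qquad r_u=\frac{B_u}{A_u+B_u},\qquad\bar r_u(t)=\inf_{0\le a\le t}\ \sup_{t<b\le1}R_u(a,b),$$

$$\Phi_Q(u)=h_u(0)+\int_0^1h_u'(t)\,Q(\bar r_u(t))\,dt.\tag{3}$$

For a function on $(0,1)$, let $\|\cdot\|_{\rm Lip}$ be its supremum norm plus its Lipschitz constant.

**Theorem 5.1.**

*(i) $F(w)=\Phi_Q(u(w))$ for every choice of $\tau^*$.*

*(ii) On $\mathcal C$, the function $\Phi_Q$ is $O(1)$-Lipschitz. For any Lipschitz $\hat Q$, the difference $\Phi_{\hat Q}-\Phi_Q$ is $O(\|\hat Q-Q\|_{\rm Lip})$-Lipschitz.*

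*(iii) Suppose $\mathcal L_{COST}(u(w),\cdot,c)$ is quasi-convex for every $w$ and $\mathcal D_c$-almost every $c$. Then (i) holds with $r_u$ in place of $\bar r_u$, and $\nabla F$ is $O(1)$-Lipschitz.*

### 5.2 The Estimation of the Cost Distribution

By Thm. 5.1(ii), it suffices to estimate $Q$ once, before training.

**Lemma 5.2.** *Let $\zeta,\rho\in(0,1/2)$. From $O(\zeta^{-3}\log\frac1{\zeta\rho})$ costs, one can construct $\hat Q$ such that, with probability at least $1-\rho$, $\|\hat Q-Q\|_{\rm Lip}\le\zeta$ and $\hat Q'$ is $O(1)$-Lipschitz.*

### 5.3 The Encoding of ROC Curves

Curves have short descriptions, however large $d$ is. An algorithm can therefore enumerate the possible outcomes of an accurate measurement and postpone taking it.

**Lemma 5.3.** *For $\eta\in(0,1/2)$, there is an explicit finite set $\mathcal U\subset\mathcal H$, independent of $s$ and the data, with $\log|\mathcal U|=O(\log^2(1/\eta))$ and $\operatorname{dist}(u(w),\mathcal U)\le\eta/3$ for all $w$.*

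We call $p\in\mathcal U$ a *label*. It is *correct at $w$* if $\|p-u(w)\|\le\eta$.

## 6 Optimization Algorithm

Let $\ell=\log\frac1{\delta\epsilon\rho}$, where $\rho$ is the failure probability. Construct $\hat Q$ with $\zeta$ a small constant times $\epsilon$, and set $\hat\Phi=\Phi_{\hat Q}\circ\operatorname{proj}_{\mathcal C}$. Let the constant $\Lambda\ge1$ bound both the Lipschitz constant and the oscillation of $\hat\Phi$ on the event of Lemma 5.2. Set

$$\gamma=\epsilon\delta,\qquad D=\min\{j\in\mathbb N:2^j\gamma>8\Lambda\},\qquad\eta=\frac{\gamma}{64\Lambda D}.$$

The routine $\textsf{Measure}(w)$ draws a fresh batch $S$ of size $O(\eta^{-2}\ell)$ and returns the label nearest to $u_S(w)$. All ties are broken by fixed rules.

---
**Algorithm 1** Guess and Bisect

Draw independent batches $S_0,S_1',S_1,\dots,S'_{2^D-1},S_{2^D-1}$, each of size $O(\epsilon^{-2}\ell^5)$.

$\textsf{Try}(0,k,w,p)$: look for $p'\in\mathcal U$ and $\|v\|\le\delta$ with

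$$\|p+J_{S_k}(w)v-p'\|\le\frac{\gamma}{8\Lambda},\qquad\hat\Phi(p')\le\hat\Phi(p)-\frac\gamma2.\tag{4}$$

Return $w+v$ if they exist. Otherwise fail.

$\textsf{Try}(j,k,w,p)$ for $j\ge1$:

1. Run $w_1=\textsf{Try}(j-1,k,w,p)$. If it fails, fail.
2. Set $k'=k+2^{j-1}$ and $\hat e=u_{S'_{k'}}(w_1)-u_{S'_{k'}}(w)$.
3. Run $\textsf{Try}(j-1,k',w_1,p')$ for **every** $p'\in\mathcal U$ with $\|p'-p-\hat e\|\le3\cdot2^{j-1}\eta$.
4. Return the first successful output. If there is none, fail.

**Main:** From any $w_0$, run $\textsf{Try}(D,0,w_0,\textsf{Measure}(w_0))$. Then walk down from this call. If its first subcall failed, move to that subcall. Otherwise move to the step-3 subcall with $p'=\textsf{Measure}(w_1)$. Repeat until level $0$, or until the required subcall does not exist. Output the argument $w$ of the current call.

---

### 6.1 Main Idea of the Algorithm

A call at level $j$ attempts $2^j$ descent steps. Halfway through, it tries every label consistent with a cheap estimate. A wrong label does little harm, because its error is small compared with the progress made by a successful call.

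The objective is bounded, so the top call must fail. Moreover, a failed call with a correct label has a failed subcall with a correct label. Bisection therefore locates a point where no descent step exists, using only $D+1=O(\ell)$ accurate measurements.

### 6.2 Convergence Analysis

**Theorem 6.1.** *There is a constant $c_0>0$ such that the following holds for all $\epsilon,\rho\in(0,1/2)$ and $0<\delta\le c_0\epsilon$. With probability at least $1-\rho$, Alg. 1 returns a $(\delta,\epsilon)$-locally optimal point of $(OP0)$. It uses*

$$O(\delta^{-2}\epsilon^{-2}\ell^5)\text{ examples}\qquad\text{and}\qquad O(\epsilon^{-3}\ell)\text{ costs}.$$

*It performs $\exp(O(\ell^3))$ operations. Each is an evaluation of $s$, $\nabla s$ or $\hat\Phi$, a vector operation on curves, or a least-squares problem over a ball.*

**Theorem 6.2.** *There are fixed problem constants and $\epsilon_0>0$ such that the following holds for $0<\delta\le\epsilon\le\epsilon_0$. Any algorithm that achieves (2) with probability at least $2/3$ on every instance needs $\Omega(\delta^{-2}\epsilon^{-2})$ examples. This holds even with $d=1$, known uniform costs and unlimited computation.*

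*Remark* 6.3. For $\delta=c_0\epsilon$, the sample complexity of both local optimality and near stationarity is $\tilde\Theta(\epsilon^{-4})$. Thus the exponent of [1, Thm. 6.3] is attainable in samples for the nonconvex problem, and it cannot be improved. Alg. 1 reuses examples across branches, so this is not a bound on gradient evaluations.

### 6.3 A Polynomial-Time Algorithm

For a partition $\Pi=\{0=t_0<\dots<t_k=1\}$, let $r_{u,\Pi}=R_u(t_{i-1},t_i)$ on $[t_{i-1},t_i)$. Define $\Phi_{Q,\Pi}$ by (3) with $r_{u,\Pi}$ in place of $\bar r_u$, and put $F_\Pi=\Phi_{Q,\Pi}\circ u$.

Call $\Pi$ *$\epsilon$-active* at $w$ if $\|r_{u(w),\Pi}-\bar r_{u(w)}\|_\infty\le\epsilon$. Call $w$ *$\epsilon$-hull-stationary* if some convex combination of the vectors $\nabla F_\Pi(w)$, over $\epsilon$-active $\Pi$, has norm at most $\epsilon$. Like the approximate stationarity of [6], this criterion admits nearly active pieces. We do not claim that it implies (2).

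Take $n=\lceil C/\epsilon\rceil$ for a large constant $C$. Set $\delta=\zeta=1/n$ and $\Pi_n=\{0,1/n,\dots,1\}$. Let $\Pi(u)\subset\Pi_n$ index the vertices of the least concave majorant of the points $(\int_0^t(A_u+B_u),\int_0^tB_u)$, $t\in\Pi_n$. This is the ROC convex hull on the grid. Write $\hat\Phi_n(u)=\Phi_{\hat Q,\Pi(u)}(u)$.

---
**Algorithm 2** Hull Descent

Each epoch sets $p=u_S(w)$ and $\hat J=J_S(w)$ from a fresh batch of size $O(n^2\ell)$, then repeats the following $n$ times.

1. For $\|v\|\le\delta$, define $\varphi(v)=\hat\Phi_n(p+\hat Jv)$ and $g(v)=\hat J^*\nabla\Phi_{\hat Q,\Pi}(p+\hat Jv)$, where $\Pi=\Pi(p+\hat Jv)$. Set $g=g(0)$.
2. If $\|g\|\le\epsilon/2$, **output** $w$. Otherwise set $v=-\delta g/\|g\|$.
3. If $\varphi(v)>\varphi(0)-\delta\|g\|/2$, draw $\theta\sim U[0,1]$, set $g\leftarrow g+\alpha(g(\theta v)-g)$, and go to step 2. Here $\alpha$ is a small constant times $\epsilon^2$.
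4. Set $p\leftarrow p+\hat Jv$. With a fresh batch of size $O(n\ell)$, set $\hat J\leftarrow\hat J+J_S(w+v)-J_S(w)$. Set $w\leftarrow w+v$.

---

**Theorem 6.4.** *Let $\epsilon,\rho\in(0,1/2)$. With probability at least $1-\rho$, Alg. 2 stops after $O(\epsilon^{-3}\ell)$ examples, costs and evaluations of $(s,\nabla s)$, and $\operatorname{poly}(d,1/\epsilon,\ell)$ arithmetic operations. Moreover:*

*(a) Its output is $\epsilon$-hull-stationary.*

*(b) Under the hypothesis of Thm. 5.1(iii), the variant with $\Pi(u)\equiv\Pi_n$ obeys the same bounds and returns $w$ with $\|\nabla F(w)\|\le\epsilon$.*

## 7 Conclusion

Averaging over random costs makes the WAUC objective Lipschitz without any convexification. Its sample complexity for near stationarity is $\tilde\Theta(\epsilon^{-4})$, and $\tilde O(\epsilon^{-3})$ samples suffice when the threshold problem is quasi-convex. The results are theoretical. They keep $\beta$ and $m$ fixed and, unlike [1], assume a cost density and smoothness for each example. Whether the bound of Thm. 6.1 can be attained in polynomial time remains open.

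## References

[1] H. Shao, Q. Xu, Z. Yang, P. Wen, P. Gao, Q. Huang. Weighted ROC curve in cost space: Extending AUC to cost-sensitive learning. NeurIPS, 2023.

[2] T. Chen, Y. Sun, W. Yin. Closing the gap: Tighter analysis of alternating stochastic gradient methods for bilevel problems. NeurIPS, 2021.

[3] P. Khanduri et al. A near-optimal algorithm for stochastic bilevel optimization via double-momentum. NeurIPS, 2021.

[4] J. Yang, K. Ji, Y. Liang. Provably faster algorithms for bilevel optimization. NeurIPS, 2021.

[5] J. Zhang, L. Xiao. Stochastic variance-reduced prox-linear algorithms for nonconvex composite optimization. arXiv:2004.04357.

[6] X. Chen, B. Wang, M. Yang, Q. Lin, T. Yang. Stochastic momentum methods for non-smooth non-convex finite-sum coupled compositional optimization. NeurIPS, 2025.

[7] F. Provost, T. Fawcett. Robust classification for imprecise environments. Machine Learning, 2001.

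[8] T. Fawcett, A. Niculescu-Mizil. PAV and the ROC convex hull. Machine Learning, 2007.

[9] D. Hand. Measuring classifier performance: A coherent alternative to the area under the ROC curve. Machine Learning, 2009.

[10] P. Groeneboom. Estimating a monotone density. Berkeley Conference in Honor of Neyman and Kiefer, 1985.

[11] Q. Berthet et al. Learning with differentiable perturbed optimizers. NeurIPS, 2020.

[12] L. Pan, J. Yang. Optimal stochastic bilevel optimization with first-order oracles. arXiv:2610.01843.

[13] L. Chen, J. Xu, J. Zhang. On finding small hyper-gradients in bilevel optimization. arXiv:2301.00712.

[14] H. Chen, J. Li, A. M.-C. So. Set smoothness unlocks Clarke hyper-stationarity in bilevel optimization. arXiv:2506.04587.

[15] Z. Zhang et al. To solve bilevel optimization with nonconvex lower levels, we need second-order stationarity. arXiv:2609.30501.

[16] Z. Yang, R. Jiang, M.-C. Yue. Clarke stationarity for optimistic and pessimistic bilevel optimization with nonunique lower solutions. arXiv:2612.13051.

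[17] W. Savitch. Relationships between nondeterministic and deterministic tape complexities. JCSS, 1970.

[18] C. Dwork et al. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.

[19] J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. ICML, 2020.

[20] C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.

[21] A. Ruszczyński. A stochastic subgradient method for nonsmooth nonconvex multi-level composition optimization. arXiv:2001.10669.

[22] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability, 1994.

[23] L. N. Trefethen. Approximation Theory and Approximation Practice. SIAM, 2013.

# A Related Work

**ROC curve & cost-sensitive learning.** Cost-optimal thresholds lie on the ROC convex hull [7], which corresponds to isotonic regression [8]. Hand [9] relates cost weights to threshold weights. The identity behind Thm. 5.1(i) is the classical switch relation of isotonic estimation [10]. Its use here is to obtain regularity in $w$. Smoothing an argmin by random perturbation also appears in [11].

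**Bilevel optimization.** The closest work is [1], whose rate follows the analysis of [2]. For strongly convex inner problems, variance reduction gives $\tilde O(\epsilon^{-3})$ [3, 4], and [12] determines the optimal rates for a weaker first-order oracle. Nonconvex inner problems have been treated under PL or error-bound conditions [13, 14], or through local solutions [15]. Yang, Jiang and Yue [16] allow discontinuous global solutions. They assume a locally Lipschitz objective and approximate global inner solves, and they bound outer iterations. Our bounds include the sampling needed for the inner problem, but rely on the threshold structure of WAUC.

**Compositional optimization.** Linearizing the inner map is the prox-linear idea used in [5]. The $O(\epsilon^{-5})$ bounds of [5, 6] require a convex or weakly convex outer function. The midpoint enumeration in Alg. 1 is reminiscent of Savitch's recursion [17], and its union bound follows the description-length principle of [18]. Alg. 2 adapts the direction search of [19], the estimator of [20], and the linearized tracking of [21].

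# B Proofs for Sections 2 and 5

## B.1 Basic Estimates

The maps $z\mapsto\sigma(z-\cdot)$ and $z\mapsto K_m(z-\cdot)$ are smooth from $[0,1]$ to $H^2([0,1])$. By Assumption 3.1, there is a constant $L_u\ge1$ with

$$\|u_\xi(w)\|\le L_u,\qquad\|J_\xi(w)\|\le L_u,\qquad\|J_\xi(w)-J_\xi(w')\|\le L_u\|w-w'\|.\tag{5}$$

Since $J_\xi$ has rank at most two, we may use the Hilbert–Schmidt norm. The same bounds hold for averages.

We also use the following inequality [22, Thm. 3.5]. Martingale differences in a separable Hilbert space with $\|X_i\|\le a_i$ satisfy

$$\mathbb P\Big(\max_k\Big\|\sum_{i\le k}X_i\Big\|\ge t\Big)\le2\exp\Big(-\frac{t^2}{2\sum_ia_i^2}\Big).\tag{6}$$

**Lemma B.1.** *As functions of $u\in\mathcal C$, the quantities $h_u(t)$, $h_u'(t)$, $r_u(t)$ and $R_u(a,b)$ are bounded together with their first two derivatives, uniformly in $t,a,b$. The last two take values in a fixed compact subset of $(0,1)$.*

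*Proof.* Evaluating a component or its derivative at a point is a uniformly bounded linear functional on $\mathcal H$. The first two quantities are quadratic polynomials in such functionals. The last two have the form $y/(x+y)$, where $x,y$ are values or averages of $A_u,B_u$. These are uniformly bounded linear functionals with values in $[\lambda/2,O(1)]$. $\square$

## B.2 Proof of Proposition 2.1

**Restatement of Proposition 2.1.** *Under (1), with $\kappa\ge8$ and $M,M'\ge1$, the surrogate threshold is $0$.*

*Proof.* We have $0<\psi'<1$, and $\psi'(z-1)\ge1/(1+e^\kappa)$ for $z\ge0$. By (1),

$$M_0:=\frac M{1+e^\kappa}>\frac{M'(1+e^\kappa)^2}{\sqrt6\,\kappa e^{3\kappa/2}}\ge\frac{M'e^{\kappa/2}}{\sqrt6\,\kappa}>2M'.$$

On the feasible set, $\partial_\tau\widehat{\mathcal L}_{eq}\ge M_0-2M'>0$. Both $n_+\partial_{P_i}\widehat{\mathcal L}_{eq}$ and $n_-\partial_{N_j}\widehat{\mathcal L}_{eq}$ are at least $M_0-1-M'>0$. So the origin is the unique minimizer. $\square$

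## B.3 Proof of Theorem 5.1

**Restatement of Theorem 5.1.** *$F=\Phi_Q\circ u$. The map $\Phi_Q$ is Lipschitz and stable in $Q$. Under quasi-convexity, $F$ is smooth.*

*Proof.* (i) Write $\mathcal L=\mathcal L_{COST}(u,\cdot,c)$. Then $\mathcal L'=(c-r_u)(A_u+B_u)$, so for $a<b$,

$$\mathcal L(b)-\mathcal L(a)=(c-R_u(a,b))\int_a^b(A_u+B_u).$$

If $c<\bar r_u(t)$, every $a\le t$ has some $b>t$ with $\mathcal L(b)<\mathcal L(a)$. Hence all minimizers exceed $t$. If $c>\bar r_u(t)$, some $a\le t$ has $\mathcal L(a)<\mathcal L(b)$ for all $b>t$. Hence no minimizer exceeds $t$.

The value $\bar r_u(t)\in(0,1)$ is not an atom of $\mathcal D_c$, so $\mathbb P(\tau^*>t)=Q(\bar r_u(t))$. Taking expectations in $h_u(\tau^*)=h_u(0)+\int_0^1h_u'(t)\,\mathbb I_{\tau^*>t}\,dt$ gives (3).

(ii) Infima and suprema preserve a common Lipschitz constant. By Lemma B.1, $u\mapsto\bar r_u(t)$ is therefore $O(1)$-Lipschitz, uniformly in $t$. For any Lipschitz $V$, the product $h_u'(t)V(\bar r_u(t))$ is then $O(\|V\|_{\rm Lip})$-Lipschitz in $u$. Integrate with $V=Q$ and with $V=\hat Q-Q$.

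(iii) Let $t\in(0,1)$ and let $\mathcal L$ be quasi-convex. If $c<r_u(t)$, then $\mathcal L'(t)<0$, so some $b>t$ has $\mathcal L(b)<\mathcal L(t)$. A minimizer $a\le t$ would give $\max(\mathcal L(a),\mathcal L(b))<\mathcal L(t)$, contradicting quasi-convexity. Symmetrically, $c>r_u(t)$ excludes minimizers in $[t,1]$. Thus $\mathbb P(\tau^*>t)=Q(r_u(t))$. Since $q$ is bounded and Lipschitz, Lemma B.1 and (5) show that $\nabla F$ is $O(1)$-Lipschitz. $\square$

## B.4 Proof of Lemma 5.2

**Restatement of Lemma 5.2.** *$O(\zeta^{-3}\log\frac1{\zeta\rho})$ costs yield a smooth $\zeta$-accurate estimate of $Q$.*

*Proof.* Form a histogram with $k=\lceil C/\zeta\rceil$ equal bins on $(0,1)$. Each bin has probability $O(1/k)$, since $q\le1+L_q$. Use $O(k^3\log(k/\rho))$ costs. By Bernstein's inequality, with probability at least $1-\rho$, every histogram height and the empirical mass at $0$ are within $1/k$ of their means.

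Each height is then within $O(1/k)$ of $q$ on its bin, and adjacent heights differ by $O(1/k)$. Interpolate the heights linearly between midpoints, extending constantly at the ends. The result $\hat q$ is $O(1)$-Lipschitz, and $\|\hat q-q\|_\infty=O(1/k)$. Let $\hat Q(c)$ be the empirical mass at $0$ plus $\int_0^c\hat q$, and take $C$ large. $\square$

## B.5 Proof of Lemma 5.3

**Restatement of Lemma 5.3.** *The curves $u(w)$ admit an $\eta/3$-net of size $\exp(O(\log^2(1/\eta)))$.*

*Proof.* Both $\sigma$ and $K_m$ are holomorphic near $[-1,1]$. Every component of $u(w)$ therefore extends holomorphically, with a constant bound, to a fixed Bernstein ellipse around $[0,1]$. Its $k$-th Chebyshev coefficient is then $O(\vartheta^{-k})$ for a constant $\vartheta>1$ [23, Thm. 8.1].

By Markov's inequality for polynomials, the $k$-th Chebyshev polynomial has $H^2$ norm $O(1+k^4)$. Truncating at degree $k_0=O(\log(1/\eta))$ thus causes error at most $\eta/6$. So does rounding the coefficients to multiples of a small constant times $\eta/k_0^5$. There are $(O(k_0^5/\eta))^{3(k_0+1)}$ possible results. $\square$

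# C Proofs for Section 6

## C.1 Proof of Theorem 6.1

**Restatement of Theorem 6.1.** *For $\delta\le c_0\epsilon$, Alg. 1 finds a $(\delta,\epsilon)$-locally optimal point from $O(\delta^{-2}\epsilon^{-2}\ell^5)$ examples.*

*Proof.* Take $c_0=1/(8\Lambda L_u)$ and write $\hat F=\hat\Phi\circ u$. By Lemma 5.2 and Thm. 5.1, with probability at least $1-\rho/3$, the bounds defining $\Lambda$ hold and $F-\hat F$ is $\epsilon/4$-Lipschitz. Condition on such a $\hat Q$.

**Step 1: All estimates are accurate.** Identify each potential call by its sequence of choices from the top. A choice is either the first subcall or a label $p'$. There are at most $(|\mathcal U|+2)^D$ such addresses, and each determines $j$ and $k$.

Order the batches as listed in Alg. 1. A call with indices $(j,k)$ reads only the batches from $S_k$ to $S_{k+2^j-1}$, and it moves $w$ by at most $2^j\delta$. By induction along the address, whether a call occurs, and its arguments, depend only on the initial label and the batches preceding $S_k$. This uses the fact that step 3 runs every eligible label. Likewise, the pair $(w,w_1)$ in step 2 is determined before $S'_{k'}$.

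We can therefore apply (5) and (6) conditionally at each address and take a union bound. A batch size of

$$O\big((\delta/\eta)^2(D\log(|\mathcal U|+2)+\log(1/\rho))\big)=O(\epsilon^{-2}\ell^5)$$

ensures that, with probability at least $1-\rho/3$, all computed estimates satisfy

$$\|J_{S_k}(w)-J(w)\|\le\eta/\delta,\qquad\|\hat e-(u(w_1)-u(w))\|\le2^{j-1}\eta.\tag{7}$$

By (6), with probability at least $1-\rho/3$, each of the at most $D+1$ batches in $\textsf{Measure}$ has error at most $\eta/3$. The nearest label is within $2\eta/3$ of the batch mean, so it is correct. Assume these events from now on.

At level $0$, (5) and (7) give, for $\|v\|\le\delta$,

$$\|u(w+v)-u(w)-J_{S_k}(w)v\|\le\eta+\frac{L_u\delta^2}2\le\frac{5\gamma}{64\Lambda}.\tag{8}$$

**Step 2: The top call fails.** We claim that if $\textsf{Try}(j,k,w,p)$ returns $w_2$, then

$$\hat\Phi(p+u(w_2)-u(w))\le\hat\Phi(p)-\gamma_j,\qquad\gamma_j:=2^j(\gamma/4-4\Lambda\eta j),\tag{9}$$

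whether or not $p$ is correct.

For $j=0$, (4) and (8) bound the left side by $\hat\Phi(p')+\gamma/8+5\gamma/64\le\hat\Phi(p)-\gamma/4$.

For $j\ge1$, let $p'$ be the label of the successful second subcall, and put $p^*=p+u(w_1)-u(w)$. By (7) and step 3, $\|p'-p^*\|\le2^{j+1}\eta$. Applying the induction hypothesis to both subcalls gives

$$\begin{aligned}\hat\Phi(p^*+u(w_2)-u(w_1))&\le\hat\Phi(p'+u(w_2)-u(w_1))+2^{j+1}\Lambda\eta\\&\le\hat\Phi(p')-\gamma_{j-1}+2^{j+1}\Lambda\eta\\&\le\hat\Phi(p^*)-\gamma_{j-1}+2^{j+2}\Lambda\eta\\&\le\hat\Phi(p)-2\gamma_{j-1}+2^{j+2}\Lambda\eta=\hat\Phi(p)-\gamma_j.\end{aligned}$$

This proves (9). Now $\gamma_D=3\cdot2^D\gamma/16>\Lambda$ exceeds the oscillation of $\hat\Phi$, so the top call fails.

**Step 3: The walk visits only failed calls with correct labels.** This holds at the top. Consider such a call at level $j\ge1$. If its first subcall failed, that subcall has the same correct label. Otherwise, the measured label $p'$ is correct at $w_1$, and (7) gives

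$$\|p'-p-\hat e\|\le2\eta+2^{j-1}\eta\le3\cdot2^{j-1}\eta.$$

The subcall with label $p'$ was therefore run. It failed, because its parent failed.

**Step 4: The output is locally optimal.** The walk ends at a failed call $\textsf{Try}(0,k,w,p)$ with $p$ correct at $w$. Suppose that $\hat F(w+v)<\hat F(w)-3\gamma/4$ for some $\|v\|\le\delta$. Choose $p'$ correct at $w+v$. By (8),

$$\|p+J_{S_k}(w)v-p'\|\le2\eta+\frac{5\gamma}{64\Lambda}\le\frac\gamma{8\Lambda}.$$

Also $\hat\Phi(p')\le\hat\Phi(p)-3\gamma/4+2\Lambda\eta\le\hat\Phi(p)-\gamma/2$. So (4) holds, contradicting failure. Since $F-\hat F$ is $\epsilon/4$-Lipschitz, we conclude that $F(w+v)\ge F(w)-\gamma$ for all $\|v\|\le\delta$.

**Step 5: Complexity.** As $2^D=O(1/\gamma)$, the batches contain $O(\delta^{-1}\epsilon^{-3}\ell^5)$ examples. The measurements use $O(D\eta^{-2}\ell)=O(\delta^{-2}\epsilon^{-2}\ell^4)$. Since $\delta\le\epsilon$, the stated bound follows. Lemma 5.2 gives the number of costs. There are at most $(|\mathcal U|+2)^D=\exp(O(\ell^3))$ calls, each processing one batch and at most $|\mathcal U|$ labels. $\square$

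## C.2 Proof of Theorem 6.2

**Restatement of Theorem 6.2.** *Achieving (2) requires $\Omega(\delta^{-2}\epsilon^{-2})$ examples.*

*Proof.* We construct a periodic objective whose slope is small only near two locations per period, both controlled by a small bias in the data. Take $\pi=1/2$, $\beta=1$, uniform costs and the logistic kernel. We fix a small $m$, and then a small $\nu\in(0,m/2)$.

**Step 1: Two smooth branches.** Let negatives score $z+\nu e$, where $e$ is a uniform sign. Let positives score $z+\Delta+\nu e$, where $e$ is a sign with mean $\theta$. For the resulting curve, define

$$\Gamma_+=h(0)+\int_0^1h'r\,dt,\qquad\Gamma_-=h(0)+R(0,1)\int_0^1h'\,dt.$$

Both are smooth in $(z,\Delta,\theta,\nu)$. If $r$ is nonincreasing, then $\bar r=r$ and the objective is $\Gamma_+$. If $r$ is nondecreasing, then $\bar r\equiv R(0,1)$ and the objective is $\Gamma_-$.

Put $\sigma_\nu=(\sigma(\cdot+\nu)+\sigma(\cdot-\nu))/2$. Taylor expansion gives, in $C^1$ with respect to $t$,

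$$2A(t)=\sigma_\nu'(z+\Delta+\nu\theta-t)+O(\nu^2|\theta|),\qquad2B(t)=\sigma_\nu'(z-t).$$

Since $(\log\sigma')''=-2\sigma'$, we have $(\log\sigma_\nu')''\le-c_1<0$ on $[-2,2]$ for small $\nu$. Hence

$$\operatorname{sign}(\Delta+\nu\theta)\,\partial_t\log(A/B)\ge c_1|\Delta+\nu\theta|-C_1\nu^2|\theta|,$$

with $c_1,C_1$ independent of $\nu$. For $\nu\le c_1/(4C_1)$, it follows that

$$\text{the objective equals }\Gamma_\pm\text{ whenever }\pm(\Delta+\nu\theta)\ge\nu|\theta|/4.\tag{10}$$

**Step 2: Kinks of both signs.** At $\Delta=\theta=0$ we have $r\equiv1/2$, so the branches share a value $f(z)$. Let $\phi_\pm(z)=\partial_\Delta\Gamma_\pm$ there, and let $\Xi=\phi_+-\phi_-$. We claim that $m$ and $\nu$ can be fixed so that

$$f'>0\text{ on }[m,1/4],\qquad\Xi(m)>0>\Xi(1/4).\tag{11}$$

By continuity, it suffices to prove this at $\nu=0$.

Write $\Psi=\sigma K_m$ and $x(t)=\sigma(z-t)$. Then $h(t)=1-\Psi(z-t)$ and $f(z)=1-(\Psi(z)+\Psi(z-1))/2$. Direct differentiation gives $\partial_\Delta r=(2x-1)/4$ and $\partial_\Delta R(0,1)=(x(0)+x(1)-1)/4$. Integrating by parts,

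$$2\,\Xi(z)=\int_0^1h'\Big(x-\frac{x(0)+x(1)}2\Big)dt=\frac{x(0)-x(1)}2\big(\Psi(z)+\Psi(z-1)\big)-\int_{z-1}^z\Psi\sigma'.$$

Let $m\to0$. At $z=m$, the first term tends to infinity and the last integral is at most $1/4$. At $z=1/4$, the first term tends to $0$ and the last integral tends to $\sigma(0)\sigma'(0)>0$. This gives the signs of $\Xi$.

Next, $\Psi'(z)/\Psi(z)=1-\sigma(z)-\tanh(z/(2m))/m$. For small $m$ and $z\in[m,1/4]$, this gives $\Psi'(z)\le-0.4\,\Psi(z)/m$. Since $e^{-|y|}/4\le K(y)\le e^{-|y|}$,

$$|\Psi'(z-1)|\le(1+1/m)\Psi(z-1)\le4(1+1/m)e^{-1/(2m)}\Psi(z).$$

So $f'>0$ for small $m$, which proves (11). From now on $m$ and $\nu$ are constants.

**Step 3: The instances.** Define

$$Z(w)=\frac{1/4+m}2-\frac{1/4-m}2\cos w,\qquad\chi(w)=-\frac{(\phi_++\phi_-)(Z(w))}{2f'(Z(w))}.$$

The features are $(y,e)$, where $y\in\{0,1\}$ is the class. For a small amplitude $\alpha>0$, set

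$$s(w,(y,e))=Z(w)+\alpha(\chi(w)+y)\sin w+\nu e.$$

This score lies in $[0,1]$ and satisfies Assumption 3.1 with fixed constants. The two instances have $\theta=-\alpha\omega/\nu$, with $\omega=2\delta$ or $\omega=-2\delta$.

Here $z=Z+\alpha\chi\sin w$ and $\Delta=\alpha\sin w$, so $\Delta+\nu\theta=\alpha(\sin w-\omega)$. By (10), $F$ follows the smooth branch $\Gamma_\pm$ on the open set where $\pm(\sin w-\omega)>\delta/2$. Expanding that branch in $(\alpha,\theta)$, uniformly with one derivative in $w$, gives

$$F=f(Z)\pm\frac\alpha2\,\Xi(Z)\sin w+O(\alpha^2+|\theta|).$$

On this set $\pm\sin w\ge|\sin w|-4\delta$. By (11), there are constants $c_2,C_2>0$ with

$$\pm F'(w)\ge c_2|\sin w|+\frac\alpha2\,\Xi(Z(w))\cos w-C_2(\alpha|\sin w|+\alpha^2+\delta).$$

By (11) again, $\Xi(Z(w))\cos w$ is bounded below by a positive constant when $|\sin w|$ is below a small constant. Elsewhere the first term dominates for small $\alpha$. Thus $\pm F'\ge c_3\alpha-C_2\delta$ for a constant $c_3>0$. Taking $\alpha=(C_2+3)\epsilon/c_3$, with $\epsilon_0$ small, gives $|F'|\ge3\epsilon$ wherever $|\sin w-\omega|>\delta/2$.

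**Step 4: Testing.** Any $w$ satisfying (2) has $|\sin w-\omega|\le3\delta/2<|\omega|$. The sign of $\sin w$ therefore identifies the instance. The two instances share the score function and the costs. Their KL divergence per example is $\theta\log\frac{1+\theta}{1-\theta}=O(\delta^2\epsilon^2)$. Success probability $2/3$ on both requires total variation at least $1/3$. By Pinsker's inequality, this takes $\Omega(\delta^{-2}\epsilon^{-2})$ examples. $\square$

With $\theta=0$, the same expansion shows a convex kink where $\cos w=1$ and a concave kink where $\cos w=-1$. So $F$ need not be weakly convex or weakly concave.

## C.3 Proof of Theorem 6.4

**Restatement of Theorem 6.4.** *With $O(\epsilon^{-3}\ell)$ samples, Alg. 2 reaches hull stationarity, or gradient norm $\epsilon$ under quasi-convexity.*

*Proof.* Condition on the event of Lemma 5.2, with failure probability $\rho/3$. The constants in the error bounds below do not depend on $n$.

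**Step 1: Discretization.** By Lemma B.1, the gradients $\nabla\Phi_{\hat Q,\Pi}$ are bounded and Lipschitz on $\mathcal C$, uniformly in $\Pi$. They are within $O(\delta)$ of $\nabla\Phi_{Q,\Pi}$.

The number $R_u(a,b)$ is the slope of a chord between two of the points defining $\Pi(u)$. Let $[a^*,b^*)$ be the hull interval containing $t$. All points lie on or below the line through its edge. So $R_u(a^*,b)\le R_u(a^*,b^*)\le R_u(a,b^*)$ for grid points $a\le t<b$. Hence

$$r_{u,\Pi(u)}(t)=\min_{a\in\Pi_n,\,a\le t}\ \max_{b\in\Pi_n,\,b>t}R_u(a,b).$$

This is $O(1)$-Lipschitz in $u$. Therefore $\hat\Phi_n$ is bounded and $O(1)$-Lipschitz on $\mathcal C$, as it also is in variant (b).

For $u=u(w)$, the functions $A_u,B_u$ are $O(1)$-Lipschitz in $t$. Rounding $a$ down and $b$ up to the grid thus changes $R_u(a,b)$ by $O(\delta)$. Consequently, for $\tilde u\in\mathcal C$,

$$\|r_{u(w),\Pi(\tilde u)}-\bar r_{u(w)}\|_\infty=O(\delta+\|\tilde u-u(w)\|).\tag{12}$$

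**Step 2: Tracking.** Within an epoch, $\hat J-J(w)$ is a sum of martingale differences, one per example. By (5), their squared bounds sum to

$$O\Big(\frac1{n^2\ell}+\frac{n\delta^2}{n\ell}\Big)=O(\delta^2/\ell),$$

with a constant that decreases as the batches grow. Apply (6) and a union bound over the first $O(1/\epsilon)$ epochs. With probability at least $1-\rho/3$, we have $\|\hat J-J(w)\|\le\delta$ throughout, and $\|p-u(w)\|\le\delta$ at the start of each epoch. It follows that, throughout these epochs,

$$\|p-u(w)\|\le\delta+n(\delta^2+L_u\delta^2/2)=O(\delta).$$

In particular, all queried curves lie in $\mathcal C$ when $C$ is large.

**Step 3: The direction search ends.** The function $\theta\mapsto\varphi(\theta v)$ is Lipschitz. On each of finitely many measurable sets, one per partition, it agrees with a $C^1$ function. Their derivatives agree almost everywhere on that set. Thus $\varphi(v)-\varphi(0)=\mathbb E_\theta\langle g(\theta v),v\rangle$.

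When $v$ is rejected, this gives $\mathbb E_\theta\langle g(\theta v),g\rangle<\|g\|^2/2$. Let the constant $G_0\ge1$ bound $\|g(\cdot)\|$, and take $\alpha=\epsilon^2/(32G_0^2)$. Since $\|g\|>\epsilon/2$, the updated vector $g_+$ satisfies

$$\mathbb E\|g_+\|^2\le\|g\|^2-\alpha\|g\|^2+4\alpha^2G_0^2\le\|g\|^2-\alpha\epsilon^2/8.$$

From any state, the search therefore ends in $O(\epsilon^{-4})$ expected rounds. Applying Markov's inequality to successive blocks of rounds, the first $O(\epsilon^{-2})$ searches each end within $O(\epsilon^{-4}\ell)$ rounds, with probability at least $1-\rho/3$.

A round uses no examples. It needs only the grid values of $p$ and $\hat J$, because $R_u(a,b)$ and $\int_a^bh_u'$ depend only on $u(a)$ and $u(b)$. Each round therefore takes polynomial time.

**Step 4: Descent.** An accepted step lowers $\hat\Phi_n(p)$ by at least $\epsilon\delta/4$. A complete epoch thus lowers $\hat\Phi_n(u(w))$ by at least $\epsilon/4-O(\delta)\ge\epsilon/8$, for large $C$. Since $\hat\Phi_n$ is bounded, there are $O(1/\epsilon)$ epochs. Each uses $O(n^2\ell)$ examples, and each example is evaluated at no more than two points.

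**Step 5: The output.** At termination, $g$ is a convex combination of vectors $g(v_i)$, and $\|g\|\le\epsilon/2$. Let $\Pi_i=\Pi(p+\hat Jv_i)$. Steps 1 and 2 give $\|g(v_i)-\nabla F_{\Pi_i}(w)\|=O(\delta)$. By (12), each $\Pi_i$ is $O(\delta)$-active. Taking $C$ large proves (a).

In variant (b), every $\Pi_i$ equals $\Pi_n$. The functions $A_{u(w)}$, $B_{u(w)}$ and their $w$-gradients are $O(1)$-Lipschitz in $t$. Hence $r_{u(w),\Pi_n}$ and its $w$-gradient are within $O(\delta)$ of $r_{u(w)}$ and its $w$-gradient. Since $q$ is Lipschitz, Thm. 5.1(iii) gives $\|\nabla F_{\Pi_n}-\nabla F\|=O(\delta)$. Therefore $\|\nabla F(w)\|\le\epsilon/2+O(\delta)\le\epsilon$. $\square$
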